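# Root-$n$ Inference with Order $n/\log\log n$ Knots in Logistic and Poisson Varying Coefficient Models with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a discrete exponential family response with canonical link. Its predictor has a finite-dimensional part and $d$ coefficients that are arbitrary bounded splines in one tuning variable, with $N$ equal knot intervals. One of them is the intercept. The covariates attached to the others have a bounded density jointly with the tuning variable. We show that root-$n$ inference on the finite-dimensional part, with variance no larger than the semiparametric bound, remains possible with $N$ of order $n/\log\log n$. For bounded responses, and also for piecewise constant splines, no procedure that is conditional on the covariates and uniform over the splines can improve this order. If, in addition, the tuning variable is uniform and independent of the other covariates, the threshold is exact: the least possible Shannon entropy of the responses in a knot interval has to reach $d\log\log n$, or $(d-1)\log\log n$ for piecewise constant splines. Under a pointwise non-collinearity condition, the rate $n^{-1/2+o(1)}$ is attained even when $N$ is proportional to $n$.

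*Key words:* conditional inference, entropy, incidental parameters, knots, minimax lower bound, spline approximation, varying coefficient models

## 1. Introduction

Regression coefficients for binary and count data often change with location, age or time. Varying coefficient models (Hastie & Tibshirani, 1993; Cai *et al.*, 2000) describe such changes by unknown functions of a tuning variable. The generalized additive coefficient model of Xue & Liang (2010) allows several tuning variables. Those authors fit the functions by polynomial splines and test parametric forms by a likelihood ratio, calibrated with the covariates held fixed. Their theory concerns smooth coefficients and about $n^{1/(2p+3)}$ knots for splines of degree $p$, while their knot search caps the number of parameters at $n/4$.

Here we ask how many knots can be afforded, by any method, if inference on the parametric part is to keep its usual precision. Nothing is assumed about the spline coefficients except that they are bounded. The question arises with data like the disease counts analysed by Xue & Liang (2010), which have many zones and few observations per zone. A zone-specific intercept can be removed by conditioning on the zone total (Andersen, 1970). This fails once a continuous covariate has a zone-specific slope, or the spline has positive degree. The sufficient statistic then determines all the responses, and conditioning leaves no information.

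We are thus facing the incidental parameter problem of Neyman & Scott (1948). Maximum likelihood generally needs $o(n^{1/2})$ parameters (Portnoy, 1988). Modified profile likelihood and the jackknife permit larger powers of $n$ (Sartori, 2003; Hahn & Newey, 2004; Lin *et al.*, 2024). With $m$ observations per group, corrections of higher order reduce the bias to higher powers of $1/m$ (Waterman & Lindsay, 1996; Dhaene & Jochmans, 2015; Bonhomme *et al.*, 2024). Davezies *et al.* (2021) obtain a bias exponentially small in $m$ for average effects in the logit model with group intercepts. Chang & Kuchibhotla (2026) reach dimension $o(n/\log^2n)$ for linear projection parameters. The proportional theory of Sur & Candès (2019) relies on Gaussian designs and does not cover spline bases.

Our main finding is that, with canonical link and continuous covariates, the bias can be made *doubly* exponentially small in $m$ without first-order loss of information. Of order $\log\log n$ observations per knot then suffice. For bounded responses or piecewise constant splines, we prove that this order is also necessary for uniform inference conditional on the covariates. In homogeneous designs the two bounds have the same constant, which is given by the Shannon entropy of the response.

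Several ingredients have earlier sources. Estimating functions orthogonal to all the nuisance likelihoods are the basis of functional differencing (Bonhomme, 2012). Approximate versions are studied by Waterman & Lindsay (1996) and Dhaene & Weidner (2023), which are the closest in aim to our construction. Approximate conditioning appears in Pierce & Peters (1999) and Barber & Janson (2022). Our treatment of random subset sums adapts the second moment and hole-filling arguments of Erdős & Rényi (1965); see also Lueker (1998). The lower bound combines typical-set decoding (Slepian & Wolf, 1973) with priors built from polynomial approximation (Lepski *et al.*, 1999).

Section 2 sets out the model, and section 3 constructs the estimator. Section 4 treats testing and the lower bound. Section 5 discusses the scope of the results. The assumptions are listed in the Appendix, which also contains all proofs.

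## 2. The model

The response takes values in $\{0,1,2,\ldots\}$ with probabilities

$$P_\eta(y)=\rho(y)\exp\{y\eta-\kappa(\eta)\}.$$

Logistic, binomial and Poisson regression are the main examples. The covariates are $X\in[0,1]$, $\mathbf T=(1,\mathbf Z^{\mathrm T})^{\mathrm T}\in\mathbb R^d$ and $\mathbf W\in\mathbb R^k$, where $\mathbf Z$ is absent if $d=1$. Given $n$ independent copies of them, the responses are independent with

$$\eta=\alpha(X)^{\mathrm T}\mathbf T+\theta^{\mathrm T}\mathbf W,\qquad \alpha(x)=\sum_j\mathbf c_jB_j(x).\tag{1}$$

The $B_j$ are the B-splines of degree $p\ge0$ with knots at the multiples of $1/N$, normalized to sum to one. The vectors $\mathbf c_j$ vary freely in a fixed cube $\mathcal A=[-A,A]^d$, and $\theta$ lies in a fixed closed cube $\Theta$. Both cubes have non-empty interior, and $d,k,p$ are fixed.

Model (1) is a generalized additive coefficient model in which one tuning variable is finely resolved. Constant coefficients, polynomial coefficients and further additive components with a fixed number of knots belong to $\theta^{\mathrm T}\mathbf W$. For $p=0$, it is a fixed effects model with group-specific intercepts and slopes. For $d=1$, it is a partially linear spline model.

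Write

$$\ell=\log\log n,\qquad d_*=\begin{cases}d,&p\ge1,\\ d-1,&p=0.\end{cases}$$

We assume $d_*\ge1$, since exact conditioning is available when $d_*=0$. Let $h(\eta)=-\sum_yP_\eta(y)\log P_\eta(y)$, and let $f_X$ be the density of $X$. For $\mathbf c\in\mathcal A$ and $\theta\in\Theta$, define

$$H(x,\mathbf c,\theta)=f_X(x)E\{h(\mathbf c^{\mathrm T}\mathbf T+\theta^{\mathrm T}\mathbf W)\mid X=x\},$$

$$H_-=\operatorname*{ess\,inf}_x\min_{\mathbf c,\theta}H(x,\mathbf c,\theta),\qquad H_+=\min_{\mathbf c,\theta}\operatorname*{ess\,sup}_xH(x,\mathbf c,\theta).$$

Under our assumptions, $0<H_-\le H_+<\infty$. If $X$ is uniform and independent of $(\mathbf Z,\mathbf W)$, both equal

$$H=\min_{\mathbf c,\theta}E\,h(\mathbf c^{\mathrm T}\mathbf T+\theta^{\mathrm T}\mathbf W).$$

Inference is conditional on the covariates, and $P_{\theta,\alpha}$ is the conditional law of the responses. We say that a statement holds *uniformly* if there are sets of covariate values, with probability tending to one, such that it holds along every sequence of covariates in these sets and every sequence of parameters $(\theta,\alpha)$. As is usual with fixed effects, $\alpha$ may therefore be related to the observed covariates in any way.

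## 3. Estimation with many knots

Group the knot intervals into *windows* of $L$ consecutive intervals, ignoring fewer than $L$ at the right end. Here $L$ is fixed, with $L=1$ if $p=0$. Let $h_{\min}>0$ be the minimum of $h$ over the possible values of $\eta$, and put $\bar m=\lceil2d\ell/h_{\min}\rceil$.

Let $m_w$ be the smallest number of observations in an interval of a given window.

- If $1\le m_w<\bar m$, form one *block* with $m=m_w$ observations from each interval.
- If $m_w\ge\bar m$, form $\lfloor m_w/\bar m\rfloor$ disjoint blocks, each with $m=\lfloor m_w/\lfloor m_w/\bar m\rfloor\rfloor$ observations from each interval.

Observations are allocated in the order of their indices. Every block has $m\le2\bar m$. Let $n_1$ be the number of observations used.

On a window, $\alpha(X)^{\mathrm T}\mathbf T$ is a combination of $d(L+p)$ products $B_j(X)T_l$. Replace one product $B_j(X)\cdot1$ by the constant 1, and put it first. This gives a vector $\Phi$ with the same span and dimension $r+1$, where $r=d(L+p)-1$. Within a block,

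$$\eta_i=a^{\mathrm T}\Phi_i+\theta^{\mathrm T}\mathbf W_i,$$

and $a$ ranges over a fixed compact convex set $\mathcal K$ containing zero. Write $P_{a,\theta}$ and $E_{a,\theta}$ for the law of the block's responses and its expectation.

Let $\widetilde{\mathbf W}_i$ be the residuals from regressing $\mathbf W_i$ on $\Phi_i$ within the block, with weights $v_i=\kappa''(\eta_i)$. The efficient score of the block is

$$f_{a,\theta}=\sum_i\widetilde{\mathbf W}_i\{Y_i-\kappa'(\eta_i)\}.$$

It depends on the unknown $a$. We replace it by the $\mathbb R^k$-valued function $g_\theta$ of the block's responses that solves

$$\min_g\ \max_{a\in\mathcal K}E_{a,\theta}|g-f_{a,\theta}|^2\quad\text{subject to}\quad\max_{a\in\mathcal K}|E_{a,\theta}\,g|\le\frac1n.\tag{2}$$

The minimum is over functions with $|g|\le\ell^3$ that vanish when $\sum_iY_i>\ell^2$. Ties are broken by least Euclidean norm. The problem is convex, and $g=0$ is feasible. For bounded responses it has $(\log n)^{O(1)}$ unknowns.

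Index the blocks by $b$ and put $G(\theta)=\sum_bg_{b,\theta}$. Let $\bar\theta$ maximize the likelihood of the blocks over $\Theta$, with a separate $a\in\mathcal K$ for each block. Let $\tilde\theta$ minimize

$$|G(\theta')|+(\ell n_1)^{1/2}|\theta'-\bar\theta|\quad\text{over }\theta'\in\Theta\cap n_1^{-1/2}\mathbb Z^k.\tag{3}$$

Following Le Cam's discretized one-step method (van der Vaart, 1998, section 5.7), set

$$\hat J=\sum_bg_{b,\tilde\theta}\,g_{b,\tilde\theta}^{\mathrm T},\qquad\hat\theta=\tilde\theta+\hat J^{-1}G(\tilde\theta).$$

Let $f_b$ be the efficient score of block $b$ at the true parameter, and put $J=\sum_b\operatorname{var}(f_b)$. With $v=\kappa''(\eta)$, the semiparametric information is

$$\mathcal I(\theta,\alpha)=E[v\{\mathbf W-\Gamma(X)\mathbf T\}^{\otimes2}],\qquad\Gamma(X)=E(v\mathbf W\mathbf T^{\mathrm T}\mid X)\{E(v\mathbf T\mathbf T^{\mathrm T}\mid X)\}^{-1}.$$

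Its inverse is the usual efficiency bound when the coefficient functions are smooth and unknown; see Lam & Fan (2008).

**Theorem 1**

*Assume* (C1)–(C3) *in the Appendix, so that in particular $(X,\mathbf Z)$ has a bounded density. Fix $0<\varepsilon\le1$ and $L\ge4p/\varepsilon$, with $L=1$ if $p=0$. If $N\to\infty$ and*

$$\frac nN\,H_-\ge(1+\varepsilon)\,d_*\log\log n,\tag{4}$$

*then, uniformly,*

$$\hat\theta-\theta=J^{-1}\sum_bf_b+o_p(n^{-1/2}),\qquad\hat J=J+o_p(n),\qquad J/n\ge\mathcal I(\theta,\alpha)-o(1)I_k,$$

*and $\hat J^{1/2}(\hat\theta-\theta)\to N(0,I_k)$ in distribution.*

Condition (4) has a simple interpretation. To accuracy $1/n$, the nuisance likelihoods resolve each continuous coordinate of their sufficient statistic only on a scale of about $1/\log n$. They therefore distinguish about $(\log n)^{d_*}$ values per knot interval. The responses in that interval have about $\exp(nH/N)$ typical configurations. When the second number is the larger, there is room to satisfy the constraint in (2) and keep the score.

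### 3.1. Knot numbers proportional to the sample size

Even when (4) fails, a few windows contain unusually many observations. They suffice for a nearly parametric rate.

**Theorem 2**

*Assume* (C1)–(C3)*, and let the eigenvalues of the matrix $\Sigma(x)$ in* (C3) *be bounded away from zero. Let $N\to\infty$ with $N=O(n)$. Take $L=\max(1,4p)$ and use only the windows with $m_w\ge\bar m$. Then, uniformly, $\hat J^{1/2}(\hat\theta-\theta)\to N(0,I_k)$ in distribution, and for a constant $C$,*

$$|\hat\theta-\theta|=O_p\{n^{-1/2}(\log n)^{C\log\log\log n}\}.$$

## 4. Hypothesis testing

Consider $H_0:M\theta=0$, where $M$ has full row rank. This includes testing that a coefficient modelled within $\theta^{\mathrm T}\mathbf W$ is zero, constant or polynomial. Under the conditions of either theorem above, the statistic

$$(M\hat\theta)^{\mathrm T}(M\hat J^{-1}M^{\mathrm T})^{-1}M\hat\theta$$

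has a limiting chi-squared null law with $\operatorname{rank}(M)$ degrees of freedom, uniformly over the splines. Under the conditions of theorem 1, its local power is at least that given by the information $\mathcal I(\theta,\alpha)$.

The next theorem shows that every test loses its power at the root-$n$ scale when the entropy per knot is too small.

**Theorem 3**

*Assume* (C1) *and* (C2)*, and suppose that the response is bounded or that $p=0$. If, for a fixed $0<\varepsilon<1$,*

$$\frac nN\,H_+\le(1-\varepsilon)\,d_*\log\log n,\tag{5}$$

*then there are $c>0$ and an interior point $\theta_0$ of $\Theta$ with the following property. For $\theta_1=\theta_0+n^{-1/2}(\log n)^c(1,0,\ldots,0)^{\mathrm T}$,*

$$\inf_{\rm tests}\Big\{\sup_\alpha P_{\theta_0,\alpha}(\text{reject})+\sup_\alpha P_{\theta_1,\alpha}(\text{accept})\Big\}\to1$$

*in probability over the covariates. In particular, no estimator of $\theta$ is uniformly root-$n$ consistent.*

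Theorems 1 and 3 together locate the threshold. Assume (C1)–(C3), with a bounded response or $p=0$, and let $X$ be uniform and independent of $(\mathbf Z,\mathbf W)$. The critical number of knot intervals is then

$$N^*=\frac{H}{d_*}\,\frac{n}{\log\log n}.$$

If $N\to\infty$ and $\limsup N/N^*<1$, the full semiparametric precision is attainable. If $\liminf N/N^*>1$, even the root-$n$ rate is unattainable uniformly.

## 5. Conclusions

For canonical discrete models with continuous covariates, one tuning variable can be resolved by order $n/\log\log n$ knots at no first-order cost to the parametric part. In the logistic case this order is optimal for every spline degree, and in homogeneous designs the response entropy gives the exact constant.

The results have the following limits. They use the specified response law and its canonical link, so they do not cover pseudo-likelihood. We have not treated two finely resolved tuning variables at once, or a growing dimension of $\theta$. For Poisson responses, the upper bounds hold for all $p$, but necessity is proved only for $p=0$. The least favourable splines in theorem 3 depend on the observed covariates, so that theorem does not restrict procedures whose guarantees only average over the design. Finally, $\log\log n$ grows very slowly, and we make no claim about finite-sample performance.

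## Appendix

### A.1. Notation and assumptions

(C1) *The weights satisfy $\rho(0)>0$ and $\rho(1)>0$, and $\kappa$ is finite on $\mathbb R$.*

(C2) *The covariate law does not depend on $n$. The entries of $\mathbf Z$ and $\mathbf W$ lie in $[-1,1]$. The vector $(X,\mathbf Z)$ has a bounded Lebesgue density, and $f_X$ is continuous and positive on $[0,1]$.*

(C3) *Let $\Sigma(x)$ be the residual covariance matrix in the linear regression of $\mathbf W$ on $\mathbf T$ given $X=x$. Then $E\Sigma(X)$ is positive definite.*

Thus $\mathbf W$ may be discrete, or a non-linear function of $\mathbf Z$. The predictors are bounded, so (C1) gives $c\le v_i\le C$ and $P_\eta(y)\le Ce^{-y}$. By (C3), $\mathcal I(\theta,\alpha)\ge cI_k$.

The positive constants $c,C$ may change from line to line. Neither they nor the $o(\cdot)$ terms depend on the block or the parameter value, and $n$ is taken to be large. Note that $\ell^Ce^{-c\ell}\to0$.

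The *label* of an observation is the knot interval $I_j$ containing $X_i$. Blocks depend only on the labels. We write $\Pr$ and $\mathbb E$ for probability and expectation over the covariates given the labels. Put $u_i=NX_i-\lfloor NX_i\rfloor$. Under $\Pr$, the observations are independent and $(u_i,\mathbf Z_i)$ has density at most $C$.

Let $h_j=\inf_{\theta,\alpha}E\{h(\eta)\mid X\in I_j\}$. A block with $m\le2\bar m$ observations per interval is *$\varepsilon$-rich* if $mh_j\ge(1+\varepsilon)d_*\ell$ for each of its intervals. Then $m\asymp\ell$.

A block is *regular* if the $u_i$ in each interval are $\ell^{-3}$-separated and $\sum_i\Phi_i\Phi_i^{\mathrm T}\ge c\ell I$, for a small fixed $c$. A rich block is regular with probability tending to one. Indeed, separation fails with probability $O(1/\ell)$. For a unit vector $\omega$, the function $\omega^{\mathrm T}\Phi$ is, on some interval, a polynomial in $(u,\mathbf Z)$ of bounded degree with coefficient norm at least $c$. The density bound makes its second moment at least $c$, and the law of large numbers applies.

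For a block, put

$$S=\sum_i\Phi_iY_i\in\mathbb Z\times\mathbb R^r,\qquad S_0=\sum_iY_i,\qquad U=\sum_i\mathbf W_iY_i.$$

Then $|S|+|U|\le CS_0$. Integration on $\mathbb Z\times\mathbb R^r$ is with respect to counting measure times Lebesgue measure. Frequencies range over $\Omega=[-\pi,\pi]\times\mathbb R^r$. Set

$$\delta=1/\lceil\exp(\ell+\sqrt\ell)\rceil,\qquad D_0=\{0\}\times[0,\delta)^r,\qquad R=\ell^{1/2}(\log\ell)^{1/4}.$$

### A.2. Technical lemmas

Throughout this subsection, $\varepsilon$ and $L$ are as in theorem 1.

**Lemma A.1**

(i) *Take $p+1$ observations from each interval in a non-empty set $\mathcal J$ of intervals of a window. Let $0<\tau\le1$, and let $q_i$ be non-zero integers with $|q_i|\le1/\tau$. For all $s$ and $t>0$,*

$$\Pr\Big(\text{the }u_i\text{ in each interval are }\tau\text{-separated},\ \Big|\sum_iq_i\Phi_i-s\Big|\le t\Big)\le C\tau^{-C}t^{\,r-d_*(L-|\mathcal J|)}.$$

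(ii) *For each $c_0>0$ there is $c>0$ such that, for every $\omega\in\Omega$ with $|\omega|\ge c_0$, the observations in at least one interval of the window satisfy*

$$\mathbb E\,|E_{a,\theta}\exp(\mathrm i\,\omega^{\mathrm T}\Phi_iY_i)|^2\le1-c.$$

*Proof.* Let $\psi$ list the $d(p+1)-1$ non-constant monomials $u^\nu T_l$, where $0\le\nu\le p$ and $1\le l\le d$. For $p+1$ observations from one interval, fix $u_{p+1}$ and consider the map

$$(u_1,\ldots,u_p,\mathbf Z_1,\ldots,\mathbf Z_{p+1})\mapsto\sum_iq_i\psi_i.$$

Its Jacobian matrix is block triangular. The determinant is a product of non-zero integers and Vandermonde determinants, so its modulus is at least $\tau^C$ on the separation event. By Bézout's theorem, the power sums $\sum_iq_iu_i^\nu$, $1\le\nu\le p$, have at most $p!$ non-singular preimages. The $\mathbf Z_i$ are then determined linearly. Hence the law of $\sum_iq_i\psi_i$, restricted to the separation event, has density at most $C\tau^{-C}$. Its support has diameter at most $C/\tau$, so its subvectors satisfy a bound of the same form. This proves (i) for $p=0$.

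For $p\ge1$, use the products $B_jT_l$ as coordinates, and reveal the intervals of $\mathcal J$ from right to left. At each interval except the leftmost, consider the B-spline whose support starts there. It vanishes on all unrevealed intervals to the left. The current interval contributes $\sum_iq_iu_i^p\mathbf T_i/p!$ to its $d$ coordinates, which gives a factor $C\tau^{-C}t^d$. At the leftmost interval, the event confines all of $\sum_iq_i\psi_i$ to a ball of radius $Ct$, which gives $C\tau^{-C}t^{d(p+1)-1}$. The exponents add up to $r-d(L-|\mathcal J|)$.

For (ii), the values 0 and 1 of the response give

$$|E_{a,\theta}\exp(\mathrm i\,\omega^{\mathrm T}\Phi_iY_i)|^2\le1-c\{1-\cos(\omega^{\mathrm T}\Phi_i)\}.$$

Write $\omega=(\omega_0,\omega')$. If $|\omega'|\le c_1$, with $c_1$ small relative to $c_0$, then $\omega^{\mathrm T}\Phi_i$ stays away from $2\pi\mathbb Z$, and the claim follows.

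Otherwise, on some interval, $\omega^{\mathrm T}\Phi=\text{constant}+\lambda^{\mathrm T}\psi$ with $|\lambda|\ge c$. This holds because an element of the span that is constant on each interval is constant on the window. Take $q_i=1$ and a small fixed $\tau$ in the first paragraph. The sum of $p+1$ copies of $\psi$ then has a component of mass at least $1/2$ with bounded density and bounded support. Hence $|\mathbb E\exp(\mathrm i\lambda^{\mathrm T}\psi)|^{p+1}\le1-c$, which proves (ii). ∎

Fix a small $c_0\in(0,\pi)$. For a function $w$ of the responses, define

$$\zeta_w(s)=\delta^{-r}E_{a,\theta}\{w\,1(S\in s+D_0)\}.$$

Let $\zeta_w^0$ be the function obtained by inverting its Fourier transform over $|\omega|\le c_0$ only. The next lemma is where the entropy enters.

**Lemma A.2**

*Consider an $\varepsilon/3$-rich block and a fixed $(a,\theta)$. For $w=1$, and for each $w=Y_i-\kappa'(\eta_i)$,*

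$$\mathbb E\Big\{1(\text{regular})\int_{|s|\le\ell^2}|\zeta_w-\zeta_w^0|\Big\}\le e^{-c\ell}.$$

*Proof.* Divide the observations in each interval into two groups, the second of size $\lfloor\gamma m\rfloor$. Write $S=S'+S''$ and $w=w'w''$ accordingly. Put $\Lambda=(1+\varepsilon/4)d_*\ell$. Call the first-group responses in an interval *typical* if none exceeds $\ell$ and their joint probability is at most $e^{-\Lambda}$. Let $\mathcal T$ be the event that they are typical in every interval.

With covariates and responses both random, the variables $-\log P_{\eta_i}(Y_i)$ in interval $j$ are independent and non-negative. They have mean at least $h_j$ and bounded second moments. For small $\gamma$, their first-group sum has mean at least $\Lambda+c\ell$. The lower-tail Bernstein inequality and $P_\eta(y)\le Ce^{-y}$ give $\mathbb EP_{a,\theta}(\mathcal T^c)\le e^{-c\ell}$.

Both $\int|\zeta_{w1_{\mathcal T^c}}|$ and $\sup|\zeta^0_{w1_{\mathcal T^c}}|$ are at most $CP_{a,\theta}(\mathcal T^c)^{1/2}$. We may therefore replace $w$ by $w1_{\mathcal T}$.

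The Fourier transform of $\zeta_{w1_{\mathcal T}}$ is $\chi'\chi''\chi_\delta$, where

$$\chi'(\omega)=E_{a,\theta}(w'1_{\mathcal T}e^{\mathrm i\omega^{\mathrm T}S'}),\qquad\chi''(\omega)=E_{a,\theta}(w''e^{\mathrm i\omega^{\mathrm T}S''}),$$

and $\chi_\delta$ is the transform of the uniform law on $-D_0$. Plancherel's identity gives

$$\int_\Omega|\chi'\chi_\delta|^2\le C\ell^2\delta^{-r}\sum_{y,y'\in\mathcal T}P_{a,\theta}(y)P_{a,\theta}(y')\,1\{|S'(y)-S'(y')|\le C\delta\}.\tag{6}$$

We bound the expectation of this sum on the event that the first group is separated. Classify each pair $(y,y')$ by the set $\mathcal J$ of intervals in which it differs in at least $p+1$ places.

In an interval outside $\mathcal J$, each $y$ admits at most $\ell^C$ choices of $y'$, each with probability at most $e^{-\Lambda}$. That interval contributes at most $\ell^Ce^{-\Lambda}$, whatever its covariates.

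In each interval of $\mathcal J$, select $p+1$ differing positions and the responses there, in at most $\ell^C$ ways. Bound the probability factors at these positions by one. The remaining factors sum to at most one and do not involve the selected covariates. Lemma A.1(i) can thus be applied to those covariates.

A non-empty $\mathcal J$ consequently contributes at most

$$\ell^C\delta^r(e^{-\Lambda}\delta^{-d_*})^{L-|\mathcal J|}\le\ell^C\delta^r.$$

The empty set contributes at most $\ell^Ce^{-\Lambda L}\le\ell^C\delta^r$, because $(1+\varepsilon/4)d_*L>r$ and $\log(1/\delta)\sim\ell$. So the expectation of (6) on the separation event is at most $\ell^C$.

By lemma A.1(ii), $\mathbb E|\chi''(\omega)|^2\le e^{-c\ell}$ for $|\omega|>c_0$. The two groups are independent, so

$$\mathbb E\Big\{1(\text{regular})\int_{|\omega|>c_0}|\chi'\chi''\chi_\delta|^2\Big\}\le\ell^Ce^{-c\ell}.$$

Plancherel's identity and the Cauchy–Schwarz inequality finish the proof. ∎

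Given $\xi\in[0,\delta)^r$, partition $\mathbb Z\times\mathbb R^r$ into the *cells* $s+D_0$, with $s$ in the grid $\mathbb Z\times(\xi+\delta\mathbb Z^r)$. Let $[S]$ be the cell containing $S$. The approximate conditional score is

$$g_\theta^0=U-E_{0,\theta}(U\mid[S]).$$

It does not depend on $a$.

**Lemma A.3**

*For an $\varepsilon/2$-rich block, with probability tending to one there is a $\xi$ such that, for all $(a,\theta)\in\mathcal K\times\Theta$:*

(i) $E_{a,\theta}|g_\theta^0-f_{a,\theta}|^2=o(\ell)$;

(ii) *every cell within distance $2R$ of $E_{a,\theta}S$ has probability at least $\ell^{-C}\delta^r$;*

(iii) *the cells with probability greater than $2\delta^r$ have total probability $o(1)$.*

*Proof.* Draw $\xi$ uniformly and independently. First fix $(a,\theta)$, drop it from the notation, and suppose that the block is regular.

*Low frequencies.* Put $t_i=\omega^{\mathrm T}\Phi_i$ and $\epsilon_i=Y_i-\kappa'(\eta_i)$. For $|\omega|\le c_0$,

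$$|Ee^{\mathrm it_i\epsilon_i}|\le e^{-ct_i^2},\qquad Ee^{\mathrm it_i\epsilon_i}=e^{-v_it_i^2/2}+O(|t_i|^3),\qquad\frac{E\epsilon_ie^{\mathrm it_i\epsilon_i}}{Ee^{\mathrm it_i\epsilon_i}}=\mathrm iv_it_i+O(t_i^2).$$

Also $\sum_it_i^2\asymp\ell|\omega|^2$ and $\chi_\delta(\omega)=1+O(\delta)$. The first two relations show that $\zeta_1^0$ differs uniformly by $O(\ell^{-(r+2)/2})$ from the normal density with the mean and covariance of $S$. Therefore

$$\sup|\zeta_1^0|\le\tfrac12,\qquad\zeta_1^0(s)\ge2\ell^{-(r+2)/2}\quad\text{for }|s-ES|\le4R.\tag{7}$$

We have $\sum_iv_i\widetilde{\mathbf W}_i\Phi_i^{\mathrm T}=0$ and $\sum_i|\widetilde{\mathbf W}_i|\le C\ell$. The third relation thus gives $|Efe^{\mathrm i\omega^{\mathrm T}S}|\le C\ell|\omega|^2e^{-c\ell|\omega|^2}$. Hence

$$\sup|\zeta_f^0|\le C\ell^{-(r+1)/2}.\tag{8}$$

*Parts* (i) *and* (iii). Averaging a grid sum over $\xi$ gives the corresponding integral. By lemma A.2, linearity in $w$ and Markov's inequality, outside an event of probability $e^{-c\ell}$,

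$$\delta^r\sum_{s\text{ in the grid},\,|s|\le\ell^2}\{|\zeta_1-\zeta_1^0|+|\zeta_f-\zeta_f^0|\}(s)\le e^{-c\ell}.\tag{9}$$

Chebyshev's inequality gives $P(|S-ES|>R)=o(1)$. Where $\zeta_1>1$, (7) gives $\zeta_1\le2|\zeta_1-\zeta_1^0|$. This proves (iii), with $\delta^r$ in place of $2\delta^r$.

Apply (8) and (9) to the cells within distance $R$ of $ES$, and the Cauchy–Schwarz inequality to the rest. This yields

$$E|E(f\mid[S])|\le C(R/\sqrt\ell)^{r+1}+e^{-c\ell}+o(\sqrt\ell)=o(\sqrt\ell).$$

Since $E|f|^4\le C\ell^2$, Hölder's inequality gives $E|E(f\mid[S])|^2=o(\ell)$.

On a regular block, $f=U-\Gamma S-\text{constant}$ for a bounded matrix $\Gamma$. Within a cell, $S$ varies by $O(\delta)$, so the conditional laws under $a$ and under 0 have density ratio $1+O(\delta)$. It follows that $g_\theta^0-f=-E(f\mid[S])+O\{\delta(1+S_0)\}$. This proves (i).

*Part* (ii). Set aside $q_0$ groups, each containing $p+1$ observations from every interval, where $q_0$ is a large constant. The remaining block is $\varepsilon/3$-rich for large $n$, and we restrict to the event that it too is regular. Denote its statistic by $S^-$ and its smoothed density by $\zeta_1^-$. Define the set of holes

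$$\mathcal H=\{s:|s-ES^-|\le4R,\ \zeta_1^-(s)<\ell^{-(r+2)/2}\}.$$

By lemma A.2 and (7), $\mathcal H$ has measure at most $e^{-c\ell}$, except with probability $e^{-c\ell}$. This $c$ does not depend on $q_0$.

Let $z_q$ be the sum of the $\Phi_i$ in the $q$th reserved group. The $z_q$ are bounded, and independent of each other and of $\mathcal H$. By lemma A.1(i) with $|\mathcal J|=L$, each has density at most $\ell^C$ on its separation event. For a fixed grid point $s$, the probability that all these groups are separated and all $s-z_q$ lie in $\mathcal H$ is thus at most $(\ell^Ce^{-c\ell})^{q_0}$.

There are at most $e^{(r+1)\ell}$ grid points within distance $3R$ of $ES$. For $q_0$ large, a union bound shows that, outside probability $e^{-c\ell}$, each of them has some $s-z_q\notin\mathcal H$. With probability at least $c$, the reserved responses equal one on group $q$ and zero elsewhere. Therefore $P(S\in s+D_0)\ge c\delta^r\ell^{-(r+2)/2}$ for all these $s$.

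*Uniformity.* The two regularity events do not depend on $(a,\theta)$. All other exceptional events have probability at most $e^{-c\ell}$. The conclusions thus hold simultaneously on an $\ell^{-C_2}$-net of $\mathcal K\times\Theta$, for any fixed $C_2$.

For large $C_2$, the likelihood ratio between a parameter and its nearest net point lies in $[1/2,2]$ on $\{S_0\le\ell^2\}$. This extends (ii) and (iii). The parameter derivatives of $g_\theta^0$, $f_{a,\theta}$ and the log-likelihood are at most $\ell^C(1+S_0)^2$. Hence the left side of (i) is $\ell^C$-Lipschitz, and (i) extends too. ∎

The bias of $g_\theta^0$ is only known to be $O(\ell^C\delta)$. The following sampling inequality, of Plancherel–Pólya type, will reduce it to $1/n$. Write $\operatorname{osc}_DF=\sup_DF-\inf_DF$.

**Lemma A.4**

*Let $Q\subset\mathbb R^r$ be the unit cube centred at zero, and let $Q^+$ be the concentric cube of side 3. Partition them into cubes $D$ of side $\delta$. Let $F(s)=\int e^{a^{\mathrm T}s}\,\mathrm d\pi(a)$, where the real signed measure $\pi$ has total variation at most $C$ and support in $|a|\le C$. Then*

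$$\sum_{D\subset Q}\delta^r\operatorname{osc}_DF\le C\delta\log n\sum_{D\subset Q^+}\delta^r\inf_D|F|+Cn^{-4}.$$

*Proof.* Let $\varpi$ be the indicator of the concentric cube of side 2, convolved with the $N(0,\sigma^2I)$ density, where $\sigma^{-2}=40\log n$. Put $F_1=F\varpi$. Then $|F_1|\le|F|$, and Gaussian tail bounds give

$$\sup_Q|F-F_1|+\int_{\mathbb R^r\setminus Q^+}|F_1|\le Cn^{-4}.$$

Direct integration shows that the Fourier transform of $F_1$ is bounded by $C\exp(-\sigma^2|\omega|^2/2)$.

Take a real Schwartz function $\varphi$ whose transform equals one on $|\omega|\le20$, and put $\varphi_n(s)=(\log n)^r\varphi(s\log n)$. Fourier inversion gives $\sup|F_1-F_1*\varphi_n|\le Cn^{-4}$. Because $\delta\log n\le1$, we have $\sum_D\delta^r\sup_{s\in D}|\nabla\varphi_n(s-s')|\le C\log n$ for every $s'$. Consequently

$$\begin{aligned}\sum_{D\subset Q^+}\delta^r\operatorname{osc}_DF_1&\le C\delta\log n\int|F_1|+Cn^{-4}\\&\le C\delta\log n\sum_{D\subset Q^+}\delta^r\Big(\inf_D|F|+\operatorname{osc}_DF_1\Big)+Cn^{-4}.\end{aligned}$$

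Since $\delta\log n\le e^{-\sqrt\ell}\to0$, the oscillations on the right can be absorbed on the left. Replacing $F_1$ by $F$ on $Q$ completes the proof. ∎

For a block, let $\Delta$ be the supremum over $\theta\in\Theta$ of the optimal value in (2).

**Lemma A.5**

*Every block has $\Delta\le Cm$. An $\varepsilon/2$-rich block has $\mathbb E\Delta=o(\ell)$.*

*Proof.* The first claim follows by taking $g=0$. For the second, it suffices to work on the event of lemma A.3 and construct, for each $\theta$, a feasible function with objective value $o(\ell)$.

Group the cells in each slice $\{s_0\}\times\mathbb R^r$ into unit cubes $Q$. Let $\nu_Q$ be $P_{0,\theta}$ conditioned on $S\in Q^+$, when that event is possible. If $s_Q$ is the centre of $Q$, then for $S(y)\in Q^+$,

$$P_{a,\theta}(y)=\nu_Q(y)\,e^{a^{\mathrm T}\{S(y)-s_Q\}}\beta_Q(a),\qquad\beta_Q(a)\asymp P_{a,\theta}(S\in Q^+)\le1.\tag{10}$$

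Fix a large $C_1$. Call $Q$ *full* if $s_0\le\ell^2$ and every cell of $Q^+$ has $\nu_Q$-mass at least $\ell^{-C_1}\delta^r$. Call a cell of $Q$ *light* if its $\nu_Q$-mass is at most $\ell^{C_1}\delta^r$. These notions do not depend on $a$.

By lemma A.3(ii) and (10), every cube within distance $R$ of $E_{a,\theta}S$ is full and has $\beta_Q(a)\ge\ell^{-C}$. Its cells of $P_{a,\theta}$-probability at most $2\delta^r$ are then light. Lemma A.3(iii) therefore gives

$$\sup_aP_{a,\theta}(S\text{ is not in a light cell of a full cube})=o(1).\tag{11}$$

Fix a full cube $Q$. Let $g_Q$ be one coordinate of $g_\theta^0$, multiplied by the indicator that $S$ is in a light cell of $Q$. Let $\mathcal C_Q$ be the set of functions of the responses that are bounded by one and vanish unless $S\in Q^+$. Only finitely many response vectors are involved, so the minimax theorem gives

$$\min_{z\in\mathcal C_Q}\max_a|E_{a,\theta}(g_Q-z)|=\max_\pi\Big\{\sum_yg_Q(y)P_\pi(y)-\sum_{S(y)\in Q^+}|P_\pi(y)|\Big\}.\tag{12}$$

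Here $P_\pi=\int P_{a,\theta}\,\mathrm d\pi(a)$, and $\pi$ ranges over signed measures on $\mathcal K$ of total variation at most one.

By (10), $P_\pi(y)=\nu_Q(y)F\{S(y)-s_Q\}$ when $S(y)\in Q^+$, with $F$ as in lemma A.4. The function $g_Q$ is bounded by $C\ell^2$ and has $\nu_Q$-mean zero on each cell. Using lightness, lemma A.4 and fullness in turn,

$$\sum_yg_Q(y)P_\pi(y)\le\ell^C\sum_{D\subset Q}\delta^r\operatorname{osc}_DF\le\ell^Ce^{-\sqrt\ell}\sum_{S(y)\in Q^+}|P_\pi(y)|+n^{-3}.$$

As $\ell^Ce^{-\sqrt\ell}\le1$, the value of (12) is at most $n^{-3}$. Let $z_Q$ attain it.

Define $g=\sum_{Q\text{ full}}(g_Q-z_Q)$, coordinate by coordinate. There are at most $\ell^C$ full cubes, so its bias is below $1/n$ for every $a$. Each point lies in at most $3^r$ cubes $Q^+$, so $\sum_Qz_Q$ is bounded. Thus $|g|\le C\ell^2$ and $g$ is feasible in (2). Lemma A.3(i), (11) and $E_{a,\theta}|f_{a,\theta}|^4\le C\ell^2$ give $\max_aE_{a,\theta}|g-f_{a,\theta}|^2=o(\ell)$. ∎

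### A.3. Proof of theorem 1

*Step 1 (the design).* Let $B$ be the number of blocks. We show that, on sets of covariates with probability tending to one and for all parameters,

$$n_1\ge n^{1/2},\qquad B\le Cn_1/\ell,\qquad\sum_b\Delta_b=o(n_1),\qquad J\ge cn_1I_k.\tag{13}$$

Let $\mu_j$ be the expected number of observations in $I_j$. By (4), $\mu_j\ge c\ell$. Since $\alpha(x)\in\mathcal A$, we also have $\mu_jh_j\ge nH_-/N$. Continuity of $f_X$ makes the ratios of the $\mu_j$ within a window tend uniformly to one.

By Chebyshev's inequality, all counts in a given window have relative error at most $\ell^{-1/4}$, except with probability $O(\ell^{-1/2})$. On that event its blocks are $\varepsilon/2$-rich. Blocks with $m\ge\bar m$ are always $\varepsilon/2$-rich. As $N\le Cn/\ell$, the remaining blocks contain $o_p(n)$ observations, and $B\le Cn/\ell$. Lemma A.5 gives $\sum_b\Delta_b=o_p(n)$.

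Let $m_j'$ be the number of observations used from $I_j$. It lies between $(1-1/\bar m)m_w$ and $m_w$. The binomial variances then give $\sum_j|m_j'-\mu_j|=o_p(n)$, so $n_1/n\to1$.

In a rich block, the matrix $m^{-1}\sum_iv_i\{(\Phi_i^{\mathrm T},\mathbf W_i^{\mathrm T})^{\mathrm T}\}^{\otimes2}$ is bounded and Lipschitz in $(a,\theta)$. It thus differs from its expectation by $o_p(1)$, uniformly in $(a,\theta)$. The $\Phi$-part of that expectation is uniformly positive definite. Hence the Schur complement $\operatorname{var}(f_b)/m$ is uniformly close to its population version.

Regression on $\Phi$ uses only a subspace of the functions $\Gamma(X)\mathbf T$. The population version is therefore at least

$$\sum_{j\text{ in the window}}E[v\{\mathbf W-\Gamma(X)\mathbf T\}^{\otimes2}\mid X\in I_j].\tag{14}$$

Multiplying by $m$ and summing gives $J/n\ge\mathcal I(\theta,\alpha)-o_p(1)I_k$, uniformly in the parameters. This proves (13). The remaining steps condition on the covariates and use only (13).

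*Step 2 (the estimating function).* Let $\theta$ be the true value. Let $\theta'\in\Theta$ be non-random, with $t=|\theta'-\theta|\le M_1\ell^{-1/2}$ for a fixed $M_1$. Let $a$ be the true nuisance parameter of block $b$. Its likelihood ratio satisfies

$$E_{a,\theta'}\Big(\frac{\mathrm dP_{a,\theta}}{\mathrm dP_{a,\theta'}}-1\Big)^2\le e^{C\ell t^2}-1\le C\ell t^2.\tag{15}$$

The constraint in (2) and the Cauchy–Schwarz inequality give

$$|E_{a,\theta}(g_{b,\theta'}-f_{a,\theta'})|\le n^{-1}+C(\ell\Delta_b)^{1/2}t.$$

Moving from $\theta$ to $\theta'$ changes the weights by $O(t)$. Subtracting the two sets of normal equations shows that the array of residuals $\widetilde{\mathbf W}_i$ changes by $O(t\sqrt m)$ in Euclidean norm. Taylor expansion then gives

$$E_{a,\theta}f_{a,\theta'}=\operatorname{var}(f_b)(\theta-\theta')+O(mt^2).$$

By (13), $\sum_b(\ell\Delta_b)^{1/2}\le(B\ell\sum_b\Delta_b)^{1/2}=o(n_1)$. Hence

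$$EG(\theta')=J(\theta-\theta')+o(n_1)t+O(1).\tag{16}$$

The fourth moments of $g_{b,\theta'}$ and of the scores are at most $\ell^C$. Using (15) and the bound on the change of residuals again,

$$E_{a,\theta}|g_{b,\theta'}-f_b|^2\le2\Delta_b+\ell^Ct.\tag{17}$$

*Step 3 (the rate).* Let $\boldsymbol\eta$ be the vector of true predictors, and $\bar{\boldsymbol\eta}$ the vector fitted together with $\bar\theta$. Let $\Pi$ be the Euclidean projection onto the blockwise predictor space, which has dimension at most $k+(r+1)B$. Comparing likelihoods gives

$$c|\bar{\boldsymbol\eta}-\boldsymbol\eta|^2\le|\Pi(\mathbf Y-E\mathbf Y)|\,|\bar{\boldsymbol\eta}-\boldsymbol\eta|.$$

So $|\bar{\boldsymbol\eta}-\boldsymbol\eta|^2=O_p(B)$. This squared norm is at least $c(\bar\theta-\theta)^{\mathrm T}J(\bar\theta-\theta)$, and thus $\bar\theta-\theta=O_p(\ell^{-1/2})$.

At a grid point nearest to $\theta$, criterion (3) is $O_p(n_1^{1/2})$ by (16) and (17). Therefore $G(\tilde\theta)=O_p(n_1^{1/2})$ and $\tilde\theta-\theta=O_p(\ell^{-1/2})$.

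For a grid point with $M_2n_1^{-1/2}\le t\le M_1\ell^{-1/2}$, where $M_2\ge1$, (16) gives $|EG(\theta')|\ge c_1n_1t$. The summands of $G$ are independent and bounded by $\ell^3$. By (17) and Bernstein's inequality,

$$P\{|G(\theta')|\le c_1n_1t/2\}\le C\exp\Big(-\frac{cn_1t^2}{1+\ell^Ct}\Big).$$

The sum over these grid points is at most $C\sum_{z\in\mathbb Z^k,\,|z|\ge M_2-C}e^{-c|z|^2}+o(1)$. It becomes arbitrarily small as $M_2$ grows. Hence $\tilde\theta-\theta=O_p(n_1^{-1/2})$.

*Step 4 (the expansion).* Only boundedly many grid points lie within $M_2n_1^{-1/2}$ of $\theta$. At each of them, (13), (16) and (17) give

$$G(\theta')=\sum_bf_b-J(\theta'-\theta)+o_p(n_1^{1/2}),\qquad\sum_b|g_{b,\theta'}-f_b|^2=o_p(n_1).$$

Both relations therefore hold at $\tilde\theta$. The $f_b$ are independent and centred, with $\sum_bE|f_b|^4\le Cn_1\ell=o(n_1^2)$. It follows that $\sum_bf_bf_b^{\mathrm T}=J+o_p(n_1)$, and that $J^{-1/2}\sum_bf_b\to N(0,I_k)$ by Lyapunov's theorem. Thus $\hat J=J+o_p(n_1)$ and $\hat\theta-\theta=J^{-1}\sum_bf_b+o_p(n_1^{-1/2})$. ∎

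### A.4. Proof of theorem 2

Take $\varepsilon=1$. Every block used has $m\ge\bar m$ and is rich. The second and third parts of (13) follow from this and lemma A.5. The fourth follows from (14), whose summands are now at least $cI_k$. It remains to show that

$$n_1\ge n\exp(-C\ell\log\ell)\tag{18}$$

with probability tending to one.

If $n/N\ge C_0\ell$, with $C_0$ large, the count estimates in step 1 give $n_1\ge n/2$. Otherwise, $N>n/(C_0\ell)$ and $c\le\mu_j\le C\ell$. By the multinomial formula, a given window has exactly $\bar m$ observations in each interval with probability at least

$$\frac12\prod_j\frac{\mu_j^{\bar m}e^{-2\mu_j}}{\bar m!}\ge\exp(-C\ell\log\ell).$$

The number of such windows has mean at least $n\exp(-C\ell\log\ell)=n^{1-o(1)}$. Changing one $X_i$ alters it by at most two, so its variance is $O(n)$ by the Efron–Stein inequality. This proves (18). Steps 2–4 now apply and give the rate $n_1^{-1/2}$. ∎

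### A.5. Proof of theorem 3

By continuity and (5), choose interior points $\mathbf c_0\in\mathcal A$ and $\theta_0\in\Theta$ such that

$$\frac nN\operatorname*{ess\,sup}_xH(x,\mathbf c_0,\theta_0)\le(1-3\varepsilon/4)d_*\ell.$$

Let $P_0$ and $E_0$ refer to $\theta_0$ and the constant spline $\alpha=\mathbf c_0$. Let $h_j^0$ be the mean of $h(\eta)$ on $I_j$ at this parameter.

Use windows of a large fixed length $L$, or $L=1$ if $p=0$, and keep all their observations. We perturb only the coefficients of B-splines supported within a window. Let $S^\circ$ be the vector of the corresponding statistics $\sum_iB_j(X_i)\mathbf T_iY_i$. In this proof, $U$ is the first coordinate of $\sum_i\mathbf W_iY_i$ over the window.

Call a window *small* if its interval counts satisfy $m_jh_j^0\le(1-\varepsilon/2)d_*\ell$. It then contains $O(\ell)$ observations. Given the label of any one observation, Chernoff's inequality shows that its window is small except with probability $e^{-c\ell}$. The intervals left over at the right end contain $O(\ell)$ observations on average. So the expected number of observations outside small windows is at most $ne^{-c\ell}$. Fix a non-empty small window and condition on the labels.

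*Step 1 (decoding the responses).* Put

$$\Lambda=(1-\varepsilon/3)d_*\ell,\qquad\tau=\exp\{-(1-\varepsilon/8)\ell\}.$$

Let $\mathcal T$ be the set of response vectors whose part in every interval has sum at most $\ell^2$ and $P_0$-probability at least $e^{-\Lambda}$. Since $\sum_yP_\eta(y)^{1/2}\le C$, the variable $-\log P_\eta(Y)$ has a bounded exponential moment. Bernstein's inequality gives $\mathbb EP_0(\mathcal T^c)\le e^{-c\ell}$.

Let $\mathcal D$ be the set of $y\in\mathcal T$ such that $|S^\circ(y)-S^\circ(y')|_\infty>\tau$ for every other $y'\in\mathcal T$. We claim that

$$\mathbb EP_0(\mathcal D^c)\le e^{-c\ell}.\tag{19}$$

Suppose that $y'$ violates this separation. Split the intervals where it differs from $y$ into clusters, starting a new cluster whenever successive indices differ by more than $p$. Different clusters affect different B-splines. We may therefore assume that $y'$ differs from $y$ on a single cluster $\mathcal J$.

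Number the intervals $1,\ldots,L$. If $\mathcal J\subset[1,L-p]$, associate with each of its intervals the B-spline starting there. Otherwise, if $\mathcal J\subset[p+1,L]$, use the B-spline ending there. In the remaining case $|\mathcal J|\ge(L-2p)/p$, and starting B-splines are available for all but at most $p$ intervals. For large $L$, at least $(1-\varepsilon/16)|\mathcal J|$ intervals thus receive a B-spline supported in the window.

Put $u_*=e^{-\gamma_0\ell}$. Except with probability $C\ell u_*$, all $u_i$ lie in $[u_*,1-u_*]$. For $p\ge1$, the laws of $u^p\mathbf T$ and $(1-u)^p\mathbf T$, restricted to this range, have densities at most $Cu_*^{-pd}$ on $\mathbb R^d$. For $p=0$, we use the bounded density of $\mathbf Z$ instead.

Take a union bound over $y'$. In each interval $j\in\mathcal J$, bound the indicator that its part $y'_j$ is typical by $e^\Lambda P_0(y'_j)$. Select one differing position per interval and its two response values, in at most $\ell^C$ ways. As in lemma A.2, bound the probability factors at these positions by one and integrate over their covariates. Do so from right to left for starting B-splines, and from left to right for ending ones. Each associated B-spline gives a factor $Cu_*^{-pd}\tau^{d_*}$. The cluster contributes at most

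$$\ell^Cu_*^{-pdL}\exp\big[d_*\ell|\mathcal J|\{(1-\varepsilon/3)-(1-\varepsilon/8)(1-\varepsilon/16)\}\big]\le\ell^Cu_*^{-pdL}e^{-\varepsilon\ell/8}.$$

Choosing $\gamma_0$ small and summing over $\mathcal J$ proves (19).

*Step 2 (an exponential sum that reproduces the score).* On $\mathcal D$, the statistic $U$ is a function of $S^\circ$, bounded by $C\ell^2$ and with Lipschitz constant $C\ell^2/\tau$. Extend it to the whole space with the same bounds.

Fix a small $\gamma>0$ and put $K=\lceil e^{(1-\varepsilon/16)\ell}\rceil$. Change each coordinate $s$ to $x=K(e^{\gamma s/K}-1)/\gamma$. This map is uniformly bi-Lipschitz on $|s|\le C\ell^2$.

Jackson's theorem (Timan, 1963, chapter 5) states that, in a fixed dimension, a $\lambda$-Lipschitz function on a cube of side $s$ is within $C\lambda s/K$ of a polynomial of degree at most $K$ in each variable. Apply it in the variables $x$, on a cube of side $C\ell^2$ centred at zero. The error is at most $\ell^C/(\tau K)\le e^{-c\ell}$.

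The polynomial is bounded by $C\ell^2$ on this cube. Expansion in Chebyshev polynomials bounds the sum of its absolute coefficients by $C^K$. In the original variables it becomes a finite sum

$$F(s)=\sum_z\lambda_ze^{z^{\mathrm T}s},\qquad|z|_\infty\le\gamma,\qquad\sum_z|\lambda_z|\le e^{CK\ell}=n^{o(1)}.$$

For bounded responses, the cube contains all values of $S^\circ$. Then (19) gives

$$\mathbb EE_0\{U-F(S^\circ)\}^2\le e^{-c\ell}.\tag{20}$$

For unbounded responses and $p=0$, the integer $S_0$ is a coordinate of $S^\circ$. Put $K'=\lceil K\ell\rceil$. Multiply $F$ by the polynomial of degree $K'$ in $e^{\gamma S_0/K'}$ that equals one at the integers $0\le S_0\le\ell^2$ and zero at the other integers up to $K'$. The $j$th Lagrange denominator is at least $(\gamma/K')^{K'}j!(K'-j)!\ge c^{K'}$ in modulus. The new $F$ therefore has $|z|_\infty\le2\gamma$ and $\sum_z|\lambda_z|\le C^{K'}=n^{o(1)}$.

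On $\{S_0>K'\}$ we have $|F|\le e^{CS_0}$. For each fixed $C'$, $E_0e^{C'S_0}\le e^{C\ell}$. Hence $E_0F^21(S_0>K')\le e^{C\ell-K'}$ and $E_0U^21(S_0>\ell^2)\le e^{C\ell-\ell^2}$. So (20) holds in this case too.

*Step 3 (the two priors).* For small $\gamma$, adding any of the vectors $z$ to the window's B-spline coefficients keeps them in $\mathcal A$. At $\theta_0$, the resulting law has density $e^{z^{\mathrm T}S^\circ}/E_0e^{z^{\mathrm T}S^\circ}$ relative to $P_0$.

Let $\pi^+$ and $\pi^-$ be the positive and negative parts of the signed measure with mass $\lambda_zE_0e^{z^{\mathrm T}S^\circ}$ at $z$. Their total masses $|\pi^\pm|$ are $n^{o(1)}$, uniformly over windows. Write $F=F^+-F^-$ correspondingly, and put $t=|\theta_1-\theta_0|=n^{-1/2+o(1)}$.

Under $\theta_0$, draw $z$ from $t\pi^+$, with the remaining mass $1-t|\pi^+|$ at zero. Under $\theta_1$, do the same with $\pi^-$. The two mixture densities relative to $P_0$ are

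$$\begin{aligned}p_0&=1+t(F^+-E_0F^+)\ge\tfrac12,\\p_1&=1+t(U-E_0U)+t(F^--E_0F^-)+O_{L_2(P_0)}(t^2n^{o(1)}).\end{aligned}$$

The remainder bound follows from Taylor expansion in $t$ and the exponential moment bound for $S_0$. Their Kullback–Leibler divergence is therefore at most

$$E_0\frac{(p_1-p_0)^2}{p_0}\le4t^2E_0\{U-F(S^\circ)\}^2+t^4n^{o(1)}.$$

Use these priors independently on the non-empty small windows, of which there are at most $n$. Leave all other coefficients at $\mathbf c_0$. Each observation outside these windows contributes at most $Ct^2$ to the divergence. By (20), the total divergence has expectation over the covariates at most

$$Cnt^2(\log n)^{-c_1}+n^{1+o(1)}t^4$$

for some $c_1>0$. This tends to zero for $t=n^{-1/2}(\log n)^{c_1/4}$. By Pinsker's inequality, the total variation distance between the two mixtures tends to zero in probability. The sum of the two maximal error probabilities of any test is at least one minus this distance. Finally, a uniformly root-$n$ consistent estimator would separate $\theta_0$ from $\theta_1$, so none exists. ∎
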